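# Tilt-BiAdam: Optimal Adaptive Bilevel Optimization with Active Inner Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VR-BiAdam method of Huang, Li and Gao solves nonconvex–strongly-convex stochastic bilevel problems with $\tilde O(\epsilon^{-3})$ samples. It requires the inner gradient to vanish at the inner solution, so the inner constraint can never bind. We remove this hypothesis for every closed convex inner set, with no constraint qualification or strict complementarity. The outer objective is then nonsmooth, and we measure stationarity up to a linear perturbation, or *tilt*, of size $\tau\le\epsilon$ in the inner objective. A single-loop adaptive method needs $O(\epsilon^{-3}(1+\log p)+\epsilon^{-1}\tau^{-2})$ samples, where $p$ is the inner dimension. We prove that every randomized algorithm needs $\Omega(\epsilon^{-1}\tau^{-2})$ oracle calls for $\epsilon^2\le\tau\le\epsilon$, even when all samples are smooth. This determines the trade-off between accuracy and tilt up to a logarithm. For interior inner solutions we recover the usual gradient guarantee. When the mixed Hessian has uniformly full rank, the tilt can also be eliminated: finding a $(\delta,\epsilon)$-Goldstein stationary point of the original objective has complexity $\tilde\Theta(\epsilon^{-1}\delta^{-2})$ for $\epsilon^2\le\delta\le\epsilon$.

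## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y\subseteq\mathbb R^p$ be nonempty closed convex sets. We study
$$
\min_{x\in\mathcal X}F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathcal Y}g(x,y),\tag{1}
$$
where $f$ and $g$ are accessed through samples and $g(x,\cdot)$ is strongly convex.

Huang, Li and Gao [1] gave two adaptive methods for (1), with sample complexities $\tilde O(\epsilon^{-4})$ and $\tilde O(\epsilon^{-3})$. Their analysis admits a set $\mathcal Y$, but it assumes
$$
\nabla_yg(x,y^*(x))=0\quad\text{for all }x.\tag{2}
$$
This condition is essential to their estimator. For $\mathcal Y=[0,\infty)$, $g=\frac12(y-x)^2$ and $f=y$, the objective is $\max(x,0)$, yet the usual implicit gradient formula returns $1$ everywhere. Two applications show how (2) fails.

**Tuning constrained models.** Nonnegativity, simplex and norm constraints are imposed on a model because they change the fitted parameters. Their active sets vary with the hyper-parameters.

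**Constrained adaptation.** A model $y\in\mathcal Y$ is often adapted from a reference $x$ by minimizing a convex loss plus $\frac12\|y-x\|^2$. The constraint may bind, and the mixed Hessian is $-I$.

Known rates for such problems are considerably slower than $\epsilon^{-3}$ (Table 1). We therefore ask:

> **Does the $\epsilon^{-3}$ rate survive active inner constraints, and what does it cost to keep the inner problem accurate?**

**Table 1.** Complexity for Problem (1). Here $\chi=1+\log p$, LICQ is the linear independence constraint qualification, and † marks methods that use only gradients. The last three rows are for $\tau,\delta\in[\epsilon^2,\epsilon]$.

| Method | Inner constraint | Target | Bounded variance | Smooth samples |
|---|---|---|---|---|
| (VR-)BiAdam [1] | obeys (2) | gradient mapping | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-3})$ |
| [2], [3] | none | gradient | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ |
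| [4]† | compact convex | penalty gradient | $\tilde O(\epsilon^{-7})$ | $\tilde O(\epsilon^{-5})$ |
| [5] | linear, LICQ | Goldstein, random tilt | $\tilde O(\delta^{-1}\epsilon^{-4})$ inner solves | – |
| [6]† | linear, LICQ | Goldstein | $\tilde O(\delta^{-1}\epsilon^{-5})$ | – |
| Theorem 1 | closed convex | tilt $\tau$ | $O(\chi\epsilon^{-4}+\epsilon^{-1}\tau^{-2})$ | $O(\chi\epsilon^{-3}+\epsilon^{-1}\tau^{-2})$ |
| Theorem 2(b) | closed convex; full-rank mixed Hessian | Goldstein | $O(\chi\epsilon^{-4}+\epsilon^{-1}\delta^{-2})$ | $O(\chi\epsilon^{-3}+\epsilon^{-1}\delta^{-2})$ |
| Theorem 3 | second-order cone | either of the two above, $\delta=\tau$ | $\Omega(\epsilon^{-1}\tau^{-2})$ | $\Omega(\epsilon^{-1}\tau^{-2})$ |

Our **contributions** are the following.

1. We give single-loop adaptive methods that do not need (2). The variance-reduced one has complexity $O(\chi\epsilon^{-3})$ at $\tau=\epsilon$. The inner adaptive matrix need not be scalar, as it must be in [1].
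2. We prove a matching lower bound over the whole range $\epsilon^2\le\tau\le\epsilon$. It shows that no method can keep the $\epsilon^{-3}$ rate with a tilt of smaller order than $\epsilon$.
3. We eliminate the tilt for interior solutions and for full-rank mixed Hessians. In the second case we obtain the optimal rate for ordinary Goldstein stationarity.

## 2 Related Works

### 2.1 Bilevel Optimization Methods

Without inner constraints, the rates $\epsilon^{-4}$ and $\epsilon^{-3}$ are known free of logarithms [2], [3], and they match the single-level lower bounds [7]. Recent work studies the condition number [8] and gradient-only oracles [9].

For active constraints, the closest work is by Kwon et al. [4], whose penalty function we use in our analysis. They allow some nonconvex inner problems and need no Hessians. In our setting, stationarity of their penalty implies our criterion with $\tau=O(\epsilon)$, by Lemma 2(c). We do not claim the converse.

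Kornowski et al. [10] and Phan and Wang [6] study Goldstein stationarity under linear constraints. Khanduri et al. [5] add a random linear term to the inner objective to obtain differentiability; they assume LICQ and identification of the active set. The use of tilts in this context comes from their work. Our tilt is not sampled deliberately: it is the error of the inner gradient estimator. Differentiating a solution map through a perturbed inner solve goes back at least to Domke [11].

### 2.2 Adaptive Gradient Methods

We use the adaptive-matrix framework of [1], which covers Adam-type scalings. Our estimators combine STORM [12], tracking of Hessian matrices [13], [14], and gradient corrections by Hessian samples [15], [16]. Our lower bound follows the sequential-discovery principle of [7], with a different hard function and bounded noise.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean for vectors and spectral for matrices, and $\|v\|_A^2=v^\top Av$. We write $\mathbb B(r)$ for the closed ball of radius $r$ about the origin and $N_{\mathcal X}$ for the normal cone. Set $\omega=(x,y)$. The Jacobian of $\nabla_yg$ is $M=[J^\top,H]$, where $J=\nabla^2_{xy}g\in\mathbb R^{d\times p}$ and $H=\nabla^2_{yy}g$. The pair $D=(\nabla f,M)$ carries the sum of the two norms.

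The Clarke subdifferential [17] of a locally Lipschitz function is denoted by $\partial$. It is the convex hull of limits of gradients, it is upper semicontinuous, and its support function is the generalized directional derivative. Put
$$\partial^G_\delta F(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial F(x').$$
A point $x\in\mathcal X$ is *$(\delta,\epsilon)$-Goldstein stationary* if $\operatorname{dist}(0,\partial^G_\delta F(x)+N_{\mathcal X}(x))\le\epsilon$.

For a random sequence we use the norm $[\![a_t]\!]=(\frac1T\sum_{t=1}^T\mathbb E\|a_t\|^2)^{1/2}$.

### 3.2 Some Mild Assumptions

Fix an open convex set $\mathcal U\supseteq\mathcal X$ and constants $\mu>0$ and $L\ge\max(1,\mu)$.

**Assumption 1.** The maps $f$, $g$ and $\nabla_yg$ are $C^1$ near $\mathcal U\times\mathcal Y$. On $\mathcal U\times\mathcal Y$, the function $g$ is $\mu$-strongly convex in $y$, the maps $\nabla f$ and $M$ are $L$-Lipschitz, and $\|\nabla_yf\|,\|M\|\le L$.

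**Assumption 2.** The starting points $x_1\in\mathcal X$ and $y_0\in\mathcal Y$ satisfy $F(x_1)-\inf_{\mathcal X}F\le\Delta$ and $g(x_1,y_0)-\min_{\mathcal Y}g(x_1,\cdot)\le\Delta$.

**Assumption 3.** An oracle call at a point $\omega$ with a sample $\xi$ returns unbiased estimates $\nabla f(\omega;\xi)$, $\nabla_yg(\omega;\xi)$ and $M(\omega;\xi)$. Each has mean squared error at most $\sigma^2$.

**Assumption 4** (variance-reduced method only). For $Z\in\{\nabla f,M\}$, we have $\mathbb E\|Z(\omega;\xi)-Z(\omega';\xi)\|^2\le L^2\|\omega-\omega'\|^2$.

Apart from the neighborhood $\mathcal U$, which serves to define subdifferentials, Assumptions 1, 3 and 4 follow from Assumptions 1–5 of [1]. We do not need individual samples to be strongly convex.

### 3.3 Bilevel Optimization

For a tilt $u\in\mathbb R^p$, define
$$
y^*(x,u)=\arg\min_{y\in\mathcal Y}\{g(x,y)-\langle u,y\rangle\},\qquad \mathcal F(x,u)=f(x,y^*(x,u)).
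$$
The next lemma replaces the implicit gradient formula.

**Lemma 1.** Under Assumption 1, the map $y^*(x,u)$ is Lipschitz, with a constant depending only on $L$ and $\mu$. Wherever it is differentiable, its Jacobian $P$ with respect to $u$ is symmetric, and
$$
\nabla_x\mathcal F(x,u)=\nabla_xf-JP\,\nabla_yf,\tag{3}
$$
with $f$ and $J$ evaluated at $(x,y^*(x,u))$.

## 4 Adaptive Bilevel Optimization Methods

### 4.1 Tilt-BiAdam Algorithm

Tilt-BiAdam is Algorithm 1 with $\iota=0$. It maintains an estimate $v_t$ of $\nabla_yg(\omega_t)$ and an estimate $D_t$ of $D(\omega_t)$, where $\omega_t=(x_t,y_t)$. The components of $D_t$ are written $h_t^x,h_t^y,J_t,H_t$. An auxiliary point $z_t\in\mathcal Y$ is updated so that $(z_t-y_t)/\tau$ plays the role of $-P\nabla_yf$ in (3). Set
$$
R=\frac{4L}{\mu},\qquad\lambda=\frac{b_l}{4L},\qquad\theta=\frac{\mu b_l}{16Lb_u},
$$
where $b_l$ and $b_u$ bound the inner adaptive matrices (Assumption 5).

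**Algorithm 1.** Input: $x_1,y_0$, parameters $\tau,\gamma,\alpha,\beta,n,T$, and a switch $\iota\in\{0,1\}$.

*Initialization.* From $y_0$, take $\lceil\theta^{-1}\log(1/\tau)\rceil$ projected stochastic gradient steps on $g(x_1,\cdot)$, with step size $1/(4L)$ and batch size $\lceil1/\tau\rceil$. Call the result $y_1$ and set $z_1=y_1$. Compute $v_1$ and $D_1$ by averaging $\lceil n/\alpha\rceil$ fresh samples at $\omega_1$.

For $t=1,\dots,T$:

1. Choose adaptive matrices $A_t$ and $B_t$.
2. Set $\bar z_t=z_t$ if $\|z_t-y_t\|\le R\tau$, and $\bar z_t=y_t$ otherwise.
3. Set $w_t=h_t^x+J_t(\bar z_t-y_t)/\tau$ and $q_t=v_t+H_t(\bar z_t-y_t)+\tau h^y_t$.
4. Update
$$
\begin{aligned}
x_{t+1}&=\arg\min_{x\in\mathcal X}\big\{\langle w_t,x\rangle+\tfrac1{2\gamma}\|x-x_t\|_{A_t}^2\big\},\\
y_{t+1}&=\arg\min_{y\in\mathcal Y}\big\{\langle v_t,y\rangle+\tfrac1{2\lambda}\|y-y_t\|_{B_t}^2\big\},\\
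z_{t+1}&=\arg\min_{z\in\mathcal Y}\big\{\langle q_t,z\rangle+\tfrac1{2\lambda}\|z-\bar z_t\|_{B_t}^2\big\}.
\end{aligned}
$$
5. Draw $n$ fresh samples $\xi_j$ and, independently, $n$ uniform points $\bar\omega_j$ on the segment $[\omega_t,\omega_{t+1}]$. Set
$$
\begin{aligned}
v_{t+1}&=\frac1n\sum_j\Big[\alpha\nabla_yg(\omega_{t+1};\xi_j)+(1-\alpha)\big(v_t+M(\bar\omega_j;\xi_j)(\omega_{t+1}-\omega_t)\big)\Big],\\
D_{t+1}&=\frac1n\sum_j\Big[\beta D(\omega_{t+1};\xi_j)+(1-\beta)\big(D_t+\iota\,(D(\omega_{t+1};\xi_j)-D(\omega_t;\xi_j))\big)\Big].
\end{aligned}
$$

*Output.* $\hat x=x_{\hat t+1}$, with $\hat t$ uniform on $\{1,\dots,T\}$.

An iteration uses at most $3n$ oracle calls, three generalized projections and $O(np(d+p))$ further operations. It computes no Hessian inverse, multiplier or active set.

### 4.2 VR-Tilt-BiAdam Algorithm

VR-Tilt-BiAdam is Algorithm 1 with $\iota=1$. Two features allow variance reduction to reach $\epsilon^{-3}$ despite nonsmoothness.

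First, the updates of $y_t$ and $z_t$ share the same vector $v_t$. Its error
$$u_t=\nabla_yg(\omega_t)-v_t$$
therefore acts as a common tilt. If it were treated as an ordinary gradient error, it would be amplified by $1/\tau$.

Second, no estimator is evaluated along $(z_t-y_t)/\tau$. This vector can move quickly when the active set changes, whereas $D(\omega_t)$ moves slowly.

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Additional Mild Assumptions

**Assumption 5.** The matrices $A_t$ and $B_t$ are symmetric and determined by the history before step 5 of iteration $t$. They satisfy $A_t\succeq\rho I$ and $b_lI\preceq B_t\preceq b_uI$, with $\rho,b_l>0$.

Coordinate-wise Adam scalings, clipped to these ranges, are thus allowed at both levels. We write $\bar A=[\![A_t]\!]$. The same quantity appears in Theorems 2 and 4 of [1].

The letter $C$ denotes constants that depend only on $L,\mu,\sigma,\Delta,\rho,b_l,b_u$. For $0<\tau\le\epsilon\le\mu/(2L)$, we choose
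$$
\gamma=c\tau,\quad\alpha=\epsilon\tau,\quad\beta=\epsilon^\iota\tau,\quad T=\Big\lceil\frac1{\epsilon^2\tau}\Big\rceil,\quad n=\Big\lceil n_0\Big(\frac\epsilon\tau+\frac{\chi\tau}{\epsilon^{2-\iota}}\Big)\Big\rceil,\tag{4}
$$
with $c\le1\le n_0$ fixed later. The lemmas below use (4), Assumptions 1–3 and 5, and also Assumption 4 if $\iota=1$. Their constants do not depend on $c$ or $n_0$.

### 5.2 Useful Convergence Metric and Lemmas

Let $\mathcal T(x,u)$ be the projection of $\partial\mathcal F(x,u)$ onto the $x$-coordinates. Define
$$
\mathcal T_r(x)=\operatorname{conv}\bigcup_{\|u\|\le r}\mathcal T(x,u),\qquad
\mathcal M_r(x)=\operatorname{dist}\big(0,\mathcal T_r(x)+N_{\mathcal X}(x)\big).
$$
We call $x$ **$\epsilon$-stationary with tilt $\tau$** if $\mathcal M_\tau(x)\le\epsilon$. This is Goldstein's construction applied to the tilt instead of $x$. Comparing support functions gives $\partial F(x)\subseteq\mathcal T_0(x)$, so every local minimizer satisfies $\mathcal M_0(x)=0$.

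For $s\in\{0,\tau\}$ let $G^s_{x,u}(y)=g(x,y)-\langle u,y\rangle+sf(x,y)$, and let $z^*(x,u)$ minimize $G^\tau_{x,u}$ over $\mathcal Y$. Our potential is the tilted penalty function
$$
\Phi(x,u)=\frac1\tau\Big(\min_{\mathcal Y}G^\tau_{x,u}-\min_{\mathcal Y}G^0_{x,u}\Big).
$$

**Lemma 2.** On $\mathcal U\times\mathbb R^p$:

(a) $|\Phi(x,u)-F(x)|\le C(\tau+\|u\|)$.

(b) $\nabla\Phi$ is $(C/\tau)$-Lipschitz, and $\|\nabla_u\Phi\|\le R/2$.

(c) $\operatorname{dist}(\nabla_x\Phi(x,u),\mathcal T_r(x))\le C\tau$ for $r=\|u\|+L\tau$.

**Lemma 3.** Let $E_t=\|D_t-D(\omega_t)\|$ and $S=\alpha+[\![\omega_{t+1}-\omega_t]\!]$. Then $u_{t+1}=(1-\alpha)u_t+\nu_t$, where $\nu_t$ has conditional mean zero. Moreover,
$$
[\![u_t]\!]\le\frac{CS}{\epsilon},\qquad[\![u_{t+1}-u_t]\!]\le\frac{CS}{\sqrt{n_0}},\qquad
\mathbb E\|u_{T+1}\|^2\le C(1+TS^2),\qquad[\![E_t]\!]\le\frac{CS}\tau.
$$

**Lemma 4.** Let $\Gamma=\alpha+[\![x_{t+1}-x_t]\!]$ and $\delta_t=\|x_{t+1}-x_t\|+\|u_{t+1}-u_t\|$. If $n_0$ is a sufficiently large constant, then
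$$
S+[\![\delta_t]\!]\le C\Gamma,\qquad[\![w_t-\nabla_x\Phi(x_t,u_t)]\!]\le C\Gamma/\tau.
$$

### 5.3 Convergence Analysis of the Two Algorithms

**Theorem 1.** Let Assumptions 1–3 and 5 hold, together with Assumption 4 if $\iota=1$. There are constants $c$ and $n_0$, depending only on $L,\mu,\sigma,\Delta,\rho,b_l,b_u$, with the following property. For all $0<\tau\le\epsilon\le\mu/(2L)$, Algorithm 1 with parameters (4) satisfies
$$
\mathbb E\,\mathcal M_{\hat r}(\hat x)\le C(1+\bar A)\epsilon,\qquad\mathbb E\,\hat r\le C\tau,
$$
where $\hat r=\|u_{\hat t}\|+L\tau$. The number of oracle calls is
$$
O(\chi\epsilon^{-3}+\epsilon^{-1}\tau^{-2})\ \text{ if }\iota=1,\qquad
O(\chi\epsilon^{-4}+\epsilon^{-1}\tau^{-2})\ \text{ if }\iota=0.
$$

**Remark 1.** Suppose $\bar A$ is bounded by a constant. Since $\mathcal M_r$ is nonincreasing in $r$, Markov's inequality and a constant rescaling of $(\epsilon,\tau)$ give $\mathcal M_\tau(\hat x)\le\epsilon$ with probability at least $3/4$. At $\tau=\epsilon$, VR-Tilt-BiAdam runs $O(\epsilon^{-3})$ iterations with batch size $O(\chi)$. If Assumptions 3 and 4 hold for $M$ in Frobenius norm, $\chi$ can be replaced by $1$.

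The tilt can be eliminated in two situations.

**Theorem 2.** Consider the setting of Theorem 1.

(a) Suppose $y^*(x)+\mathbb B(\varrho)\subseteq\mathcal Y$ for some $\varrho>0$ and all $x\in\mathcal X$. Then
$$\mathbb E\operatorname{dist}\big(0,\nabla F(\hat x)+N_{\mathcal X}(\hat x)\big)\le C_\varrho(1+\bar A)\epsilon.$$

(b) Suppose $\mathcal U=\mathbb R^d$ and $J^\top J\succeq\varsigma^2I_p$ on $\mathcal U\times\mathcal Y$, with $\varsigma>0$. Put $\hat\delta=2\hat r/\varsigma$. Then $\mathbb E\hat\delta\le C_\varsigma\tau$ and
$$\mathbb E\operatorname{dist}\big(0,\partial^G_{\hat\delta}F(\hat x)+N_{\mathcal X}(\hat x)\big)\le C_\varsigma(1+\bar A)\epsilon.$$

The subscripts indicate additional dependence on $\varrho$ or $\varsigma$.

**Remark 2.** The distance in (a), divided by $\rho$, bounds the gradient mapping used in [1]. Part (a) therefore recovers the accuracy exponents of [1] for uniformly interior solutions. It also recovers them under (2) whenever the assumptions hold for all $y\in\mathbb R^p$, because one can then run the method with $\mathcal Y=\mathbb R^p$.

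Part (b) allows arbitrary changes of the active set. It gives an $(\epsilon,\epsilon)$-Goldstein stationary point with $O(\chi\epsilon^{-3})$ samples. For a general Lipschitz objective with stochastic gradients, the optimal rate for this task is $\epsilon^{-4}$ [18].

### 5.4 Optimality

An algorithm may be randomized and may know $\mathcal X$ and $\mathcal Y$. Each oracle call names any point and either a new or a previously used sample. All other computation is free.

**Theorem 3.** There are absolute constants $L,\sigma,\Delta,c_0>0$ for which the following holds with $\mu=1$. Let $0<\epsilon\le10^{-4}$ and $0\le\tau\le\epsilon$. Consider any algorithm that makes at most
$$c_0\,\epsilon^{-1}\max(\tau,\epsilon^2)^{-2}$$
oracle calls.

(a) On some instance satisfying Assumptions 1–4, with probability at least $3/4$, its output is neither $\epsilon$-stationary with tilt $\tau$ nor $(\epsilon,\epsilon)$-Goldstein stationary.

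(b) On some instance that also satisfies the hypothesis of Theorem 2(b) with $\varsigma=1$, with probability at least $3/4$, its output is not $(\tau,\epsilon)$-Goldstein stationary.

In both instances $d,p=O(\epsilon^{-1}\log(1/\epsilon))$, the function $f$ is noiseless, and every sample satisfies Assumption 1.

**Remark 3.** VR-Tilt-BiAdam is thus optimal up to the factor $\chi$ for $\epsilon^2\le\tau\le\epsilon$, and up to a constant for $\epsilon^2\le\tau\le\epsilon/\sqrt\chi$. This holds even under the per-sample smoothness and convexity assumptions of [1]. Taking $\tau=0$ in (a) shows that the rank condition in Theorem 2(b) cannot simply be dropped.

Without Assumption 4, the term $\epsilon^{-4}$ is necessary already when $f$ does not depend on $y$ [7]. In that setting, Theorem 1 reduces the tilt to $\epsilon^{3/2}$ at no extra cost in order, and Theorem 3 shows that the exponent $3/2$ is sharp.

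## 6 Conclusions

Adaptive bilevel optimization keeps its $\tilde O(\epsilon^{-3})$ rate under arbitrary closed convex inner constraints if a tilt of order $\epsilon$ is allowed. A smaller tilt $\tau\ge\epsilon^2$ costs $\tilde\Theta(\epsilon^{-1}\tau^{-2})$ oracle calls. Our methods store Hessian estimates as matrices, and we do not know whether Hessian-vector products alone give the same rate. We have not optimized the dependence on the condition number, and we report no experiments.

## Appendix A: Detailed Proofs in Convergence Analysis

We begin with three tools.

First, square-integrable martingale differences $Z_i$ that are matrices with $p$ rows satisfy
$$
\mathbb E\Big\|\sum_iZ_i\Big\|^2\le C\chi\sum_i\mathbb E\|Z_i\|^2,\tag{5}
$$
with an absolute constant. This is the martingale inequality for the Schatten norm of order $2\chi$, which is within a constant factor of the spectral norm [19]. In Euclidean or Frobenius norm, (5) holds without $\chi$.

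Second, suppose nonnegative square-integrable sequences satisfy $a_{t+1}\le(1-\eta)a_t+b_t$ with $0<\eta\le1$. Shifting the index and applying the triangle inequality gives
$$
[\![a_t]\!]\le\eta^{-1}\big((\mathbb Ea_1^2/T)^{1/2}+[\![b_t]\!]\big).\tag{6}
$$
All second moments of iterates and estimators below are finite by induction. Indeed, $\|\omega_{t+1}-\omega_t\|\le C(\|D_t\|+\|v_t\|)$, and $D$ and $\nabla_yg$ grow at most linearly.

Third, since $\tau\le\mu/(2L)$, each $G^s_{x,u}$ is $(\mu/2)$-strongly convex and $2L$-smooth on $\mathcal Y$. For such a function $G$, write $y_G$ for its minimizer over $\mathcal Y$ and put $\mathfrak g_G(y)=(G(y)-G(y_G))^{1/2}$.

**Lemma 5.** Let $G$ and $G'$ be two such functions, and let $y\in\mathcal Y$.

(a) $\|y-y_G\|\le2\mathfrak g_G(y)/\sqrt\mu$.

(b) If $G'-G$ is $\ell$-Lipschitz, then $\|y_{G'}-y_G\|\le2\ell/\mu$ and $\mathfrak g_{G'}(y)\le\mathfrak g_G(y)+\ell/\sqrt\mu$.

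(c) Let $q=\nabla G(y)+e$ and $b_lI\preceq B\preceq b_uI$. If $y^+$ minimizes $\langle q,\cdot\rangle+\|\cdot-y\|_B^2/(2\lambda)$ over $\mathcal Y$, then
$$\mathfrak g_G(y^+)^2\le(1-\theta)\mathfrak g_G(y)^2+\|e\|^2.$$

*Proof.* Part (a) is quadratic growth. Adding the growth inequalities of $G$ and $G'$ gives the first claim of (b). For any $y'\in\mathcal Y$, part (a) gives
$$
G'(y)-G'(y')\le\mathfrak g_G(y)^2-\mathfrak g_G(y')^2+\frac{2\ell}{\sqrt\mu}\big(\mathfrak g_G(y)+\mathfrak g_G(y')\big)\le\Big(\mathfrak g_G(y)+\frac\ell{\sqrt\mu}\Big)^2,
$$
which proves the second claim.

For (c), note that $4LI\preceq B/\lambda\preceq\frac\mu{4\theta}I$. Smoothness and Young's inequality give
$$
G(y^+)\le G(y)+\langle q,y^+-y\rangle+\frac{\|y^+-y\|_B^2}{2\lambda}+\frac{\|e\|^2}{4L}.
$$
By minimality, we may replace $y^+$ on the right by $y+\theta(y_G-y)$. The quadratic term is then at most $\frac{\theta\mu}8\|y_G-y\|^2$. Strong convexity and Young's inequality give
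$$
\langle q,y_G-y\rangle\le-\mathfrak g_G(y)^2-\frac\mu8\|y_G-y\|^2+\frac2\mu\|e\|^2.
$$
The claim follows because $2\theta/\mu+1/(4L)\le1$. ∎

### A.1 The Tilted Problem

**Proof of Lemma 1.** The function $G^s_{x',u'}-G^s_{x,u}$ is $(2L\|x'-x\|+\|u'-u\|)$-Lipschitz on $\mathcal Y$. By Lemma 5(b), both $y^*$ and $z^*$ are $C$-Lipschitz.

The map $y^*(x,\cdot)$ is the gradient of $u\mapsto-\min_{\mathcal Y}G^0_{x,u}$. Its derivative is therefore symmetric wherever it exists.

Let $(x,u)$ be a point of differentiability and put $y=y^*(x,u)$. The first-order optimality condition shows that
$$
y^*\big(x',\,u+\nabla_yg(x',y)-\nabla_yg(x,y)\big)=y\quad\text{for all }x'\in\mathcal U.
$$
Differentiating at $x'=x$ shows that the Jacobian of $y^*$ in $x$ is $-PJ^\top$. The chain rule gives (3). ∎

**Proof of Lemma 2.** Write $y=y^*(x,u)$ and $z=z^*(x,u)$. Lemma 5(b) gives $\|z-y\|\le R\tau/2$ and $\|y-y^*(x)\|\le2\|u\|/\mu$.

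(a) Minimality of $y$ and $z$ gives $f(x,z)\le\Phi(x,u)\le f(x,y)$. Now use $\|\nabla_yf\|\le L$.

(b) The minimizers are unique and continuous, so Danskin's theorem applies. It gives $\nabla_u\Phi=(y-z)/\tau$ and $\nabla_x\Phi=W(x,y,z)$, where
$$
\begin{aligned}
W(x,y,z)&=\nabla_xf(x,z)+\frac{\nabla_xg(x,z)-\nabla_xg(x,y)}\tau\\
&=\nabla_xf(x,z)+\int_0^1J(x,y+s(z-y))\,\frac{z-y}\tau\,ds.
\end{aligned}
$$
By the first form, $W$ is $(C/\tau)$-Lipschitz in $(y,z)$. By the second, whenever $\|z-y\|\le R\tau$, it is $C$-Lipschitz in $x$ and
$$
\|W(x,y,z)-\nabla_xf(x,y)-J(x,y)(z-y)/\tau\|\le C\tau.\tag{7}
$$
Since $y^*$ and $z^*$ are Lipschitz, (b) follows.

(c) Put $b=\nabla_yf(x,z)$, so that $\|b\|\le L$. The optimality condition for $z$ says that $z=y^*(x,u-\tau b)$.

By the theorems of Rademacher and Fubini, there is a sequence $(x^k,u^k)\to(x,u)$ such that $y^*$ is differentiable at $(x^k,u^k-sb)$ for almost every $s\in[0,\tau]$. Let $P_{k,s}$ be its Jacobian in $u$ there. Along these segments, $y^*$ stays within $C\tau+o(1)$ of both $y$ and $z$. Hence (3) gives
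$$
\frac1\tau\int_0^\tau\nabla_x\mathcal F(x^k,u^k-sb)\,ds=\nabla_xf(x,y)-\frac{J(x,y)}\tau\int_0^\tau P_{k,s}b\,ds+O(\tau)+o(1).
$$
The integral on the right equals $y^*(x^k,u^k)-y^*(x^k,u^k-\tau b)$, which tends to $y-z$. By (7), the right side is within $C\tau+o(1)$ of $\nabla_x\Phi(x,u)$.

The distance from the left side to the convex set $\mathcal T_r(x)$ tends to zero. This follows from upper semicontinuity of $\partial\mathcal F$ at the compact set $\{x\}\times\mathbb B(r)$. ∎

### A.2 Convergence Analysis of Algorithm 1

**Proof of Lemma 3.** Condition on the history before step 5, which determines $\omega_{t+1}$. The vector $M(\bar\omega_j;\xi_j)(\omega_{t+1}-\omega_t)$ has mean $\nabla_yg(\omega_{t+1})-\nabla_yg(\omega_t)$. Its second moment is at most $C\|\omega_{t+1}-\omega_t\|^2$. Thus $\nu_t$ is an average of $n$ independent centered vectors, and
$$
\mathbb E\|\nu_t\|^2\le\frac Cn\big(\alpha^2+\mathbb E\|\omega_{t+1}-\omega_t\|^2\big),\qquad\mathbb E\|u_1\|^2\le\frac{\sigma^2\alpha}n.
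$$
Unrolling the recursion and using orthogonality gives the bound on $u_{T+1}$, as well as
$$
[\![u_t]\!]^2\le\mathbb E\|u_1\|^2+[\![\nu_t]\!]^2/\alpha\le CS^2/(\alpha n).
$$
Since $\alpha n\ge\epsilon^2$, the first claim follows. Also,
$$[\![u_{t+1}-u_t]\!]\le\alpha[\![u_t]\!]+[\![\nu_t]\!]\le CS/\sqrt n\le CS/\sqrt{n_0}.$$

Now put $\mathcal E_t=D_t-D(\omega_t)$ and $\tilde D(\omega;\xi)=D(\omega;\xi)-D(\omega)$. The initial batch has size at least $n/\beta$.

If $\iota=1$, then
$$
\mathcal E_{t+1}=(1-\beta)\mathcal E_t+\frac1n\sum_j\big(\tilde D(\omega_{t+1};\xi_j)-(1-\beta)\tilde D(\omega_t;\xi_j)\big).
$$
Each summand is centered, with conditional second moment at most $C(\beta^2+\|\omega_{t+1}-\omega_t\|^2)$. Unroll the recursion, apply (5) to the individual samples, and average over $t$. Since $\beta=\alpha$ and $\alpha n\ge\chi\tau^2$, we obtain
$$[\![E_t]\!]^2\le C\chi S^2/(\alpha n)\le CS^2/\tau^2.$$

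If $\iota=0$, then
$$
\mathcal E_{t+1}=(1-\beta)\mathcal E_t+(1-\beta)\big(D(\omega_t)-D(\omega_{t+1})\big)+\frac\beta n\sum_j\tilde D(\omega_{t+1};\xi_j).
$$
After unrolling, bound the drift part by (6) and the noise part by (5). This gives $[\![E_t]\!]\le CS/\beta+C\sqrt{\chi\beta/n}$. Here $\beta=\tau$ and $\sqrt{\chi\beta/n}\le\epsilon=\alpha/\tau\le S/\tau$. ∎

**Proof of Lemma 4.** Abbreviate $G_t^s=G^s_{x_t,u_t}$, and put
$$Y_t=\mathfrak g_{G^0_t}(y_t),\qquad Q_t=\mathfrak g_{G^\tau_t}(z_t).$$
Lemma 5(c) with $B=b_lI$ shows that the initialization has expected inner gap at most $\tau\Delta+\sigma^2\tau/\theta$. Lemma 5(b) then gives $\mathbb E(Y_1^2+Q_1^2)\le C\tau$. Since $\tau/T\le\alpha^2$, the initial terms in (6) are $O(\alpha)$ for both sequences.

*The sequence $y_t$.* By the definition of $u_t$, we have $v_t=\nabla G_t^0(y_t)$ exactly. Lemma 5 gives
$$
Y_{t+1}\le(1-\theta/2)Y_t+C\delta_t,\qquad\|y_{t+1}-y_t\|\le4Y_t/\sqrt\mu.
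$$
By (6) and Lemma 3,
$$
S+[\![Y_t]\!]+[\![\delta_t]\!]\le C(\alpha+[\![\delta_t]\!])\le C\Gamma+CS/\sqrt{n_0}.
$$
Choose $n_0$ so that the last term is at most $S/2$. Then
$$
S+[\![Y_t]\!]+[\![\delta_t]\!]\le C\Gamma,\qquad[\![E_t]\!]\le C\Gamma/\tau.\tag{8}
$$

*The reset.* If $\|z_t-y_t\|>R\tau$, then Lemma 5(a) and $\|z^*-y^*\|\le R\tau/2$ give
$$R\tau<2(Y_t+Q_t)/\sqrt\mu+R\tau/2.$$
This says that $L\tau/\sqrt\mu<Y_t+Q_t$. Lemma 5(b) also gives $\mathfrak g_{G_t^\tau}(y_t)\le Y_t+L\tau/\sqrt\mu$. Whether or not a reset occurs, it follows that
$$
\mathfrak g_{G_t^\tau}(\bar z_t)\le Q_t+2Y_t.\tag{9}
$$

*The sequence $z_t$.* The tilt cancels in the difference
$$
q_t-\nabla G^\tau_t(\bar z_t)=H_t(\bar z_t-y_t)-\big(\nabla_yg(x_t,\bar z_t)-\nabla_yg(x_t,y_t)\big)+\tau\big(h_t^y-\nabla_yf(x_t,\bar z_t)\big).
$$
Since $\|\bar z_t-y_t\|\le R\tau$, its norm is at most $C\tau(E_t+\tau)$. Lemma 5 and (9) yield
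$$
Q_{t+1}\le(1-\theta/2)Q_t+2Y_t+C\tau(E_t+\tau)+C\delta_t.
$$
Because $\tau^2\le\alpha\le\Gamma$, inequalities (6) and (8) give $[\![Q_t]\!]\le C\Gamma$.

Finally, (7), (9) and the Lipschitz property of $W$ give
$$
\|w_t-\nabla_x\Phi(x_t,u_t)\|\le C(E_t+\tau)+C(Y_t+Q_t)/\tau.
$$
Taking $[\![\cdot]\!]$ completes the proof. ∎

**Proof of Theorem 1.** Optimality of $x_{t+1}$ gives
$$
-w_t-A_t(x_{t+1}-x_t)/\gamma\in N_{\mathcal X}(x_{t+1}).\tag{10}
$$
In particular, $\langle w_t,x_{t+1}-x_t\rangle\le-\rho\|x_{t+1}-x_t\|^2/\gamma$. Write $\Phi_t=\Phi(x_t,u_t)$. By Lemma 2(b),
$$
\Phi_{t+1}-\Phi_t\le-\frac\rho\gamma\|x_{t+1}-x_t\|^2+\langle\nabla_x\Phi_t-w_t,x_{t+1}-x_t\rangle+\langle\nabla_u\Phi_t,\nu_t-\alpha u_t\rangle+\frac C\tau\delta_t^2.
$$
The term containing $\nu_t$ has mean zero. Averaging over $t$ and applying Lemma 4 gives
$$
\frac\rho\gamma[\![x_{t+1}-x_t]\!]^2\le\frac{\mathbb E(\Phi_1-\Phi_{T+1})}T+C\alpha[\![u_t]\!]+\frac{C\Gamma^2}\tau.
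$$
By Lemmas 3 and 4, $\alpha[\![u_t]\!]\le C\tau\Gamma\le C\Gamma^2/\tau$. By Lemma 2(a), Assumption 2 and $1/T\le\alpha^2/\tau$,
$$
\frac{\mathbb E(\Phi_1-\Phi_{T+1})}T\le\frac{C(1+\mathbb E\|u_{T+1}\|^2)}T\le\frac CT+C\Gamma^2\le\frac{C\Gamma^2}\tau.
$$
Hence $[\![x_{t+1}-x_t]\!]^2\le Cc\,\Gamma^2$, with $C$ independent of $c$. Fix $c$ so that $Cc\le1/4$. Then $[\![x_{t+1}-x_t]\!]\le\Gamma/2$, and so $\Gamma\le2\alpha=2\epsilon\tau$.

Lemmas 3 and 4 now give
$$[\![u_t]\!]\le C\tau,\qquad[\![w_t-\nabla_x\Phi_t]\!]\le C\epsilon.$$
The first inequality bounds $\mathbb E\hat r$. For $r_t=\|u_t\|+L\tau$, combine (10) with Lemma 2(b), and apply Lemma 2(c) at $(x_{t+1},u_t)$. This gives
$$
\mathcal M_{r_t}(x_{t+1})\le C\tau+\|w_t-\nabla_x\Phi_t\|+\Big(\frac C\tau+\frac{\|A_t\|}\gamma\Big)\|x_{t+1}-x_t\|.
$$
Averaging and the Cauchy–Schwarz inequality give the bound $C(1+\bar A)\epsilon$.

The number of oracle calls is
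$$O\big(nT+n/\alpha+\tau^{-1}\log(1/\tau)\big)=O\big(\epsilon^{-1}\tau^{-2}+\chi\epsilon^{\iota-4}\big).\qquad∎$$

### A.3 Eliminating the Tilt

**Proof of Theorem 2.** In this proof, constants may depend on $\varrho$ or $\varsigma$. It suffices to show that, for all $x\in\mathcal X$ and all $u$,
$$
\mathcal T(x,u)\subseteq\partial F(\bar x)+\mathbb B(C\|u\|),\tag{11}
$$
where $\bar x=x$ in case (a) and $\|\bar x-x\|\le2\|u\|/\varsigma$ in case (b). Taking convex hulls and applying Theorem 1 then proves both parts.

By (3), $\mathcal T(x,u)$ lies within $C(1+\|u\|)$ of $\nabla_xf(x,y^*(x))$. The set $\partial F(x)$ lies within $C$ of the same vector. So (11) holds with $\bar x=x$ whenever $\|u\|$ is at least a fixed positive constant. It remains to treat small $u$.

(a) If $\|u\|<\mu\varrho/2$, then $y^*(x,u)$ is interior. The implicit function theorem shows that $y^*$ is $C^1$ near $(x,u)$, with $P=H^{-1}$. Formula (3) and Assumption 1 give $\|\nabla_x\mathcal F(x,u)-\nabla F(x)\|\le C\|u\|$.

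(b) Let $\|u\|\le\varsigma^2/(4L)$ and $y=y^*(x,u)$. Put $J^+=J(J^\top J)^{-1}$, evaluated at $(x,y)$, so that $\|J^+\|\le1/\varsigma$. For $\zeta\in\mathbb R^p$ define
$$
\Psi(\zeta;x',y',u')=\nabla_yg(x'+J^+\zeta,y')-\nabla_yg(x',y')+u'.
$$
At $(x',y',u')=(x,y,u)$, the Jacobian of $\Psi$ in $\zeta$ is within $L\|\zeta\|/\varsigma^2$ of the identity. Thus $\zeta\mapsto\zeta-\Psi$ is a $\frac12$-contraction of $\mathbb B(2\|u\|)$ into itself, and $\Psi$ has a root in that ball.

The implicit function theorem extends this root to a $C^1$ solution $\zeta(x',y',u')$ near $(x,y,u)$. Its Jacobian in $(x',y')$ at that point has norm $O(\|u\|)$, because the corresponding Jacobian of $\Psi$ is $M(x+J^+\zeta,y)-M(x,y)$.

Set
$$\Xi(x',u')=x'+J^+\zeta(x',y^*(x',u'),u'),\qquad\bar x=\Xi(x,u).$$
Then $\|\bar x-x\|\le2\|u\|/\varsigma$. The optimality condition gives $y^*(\Xi(x',u'))=y^*(x',u')$.

Fix a unit vector $e$, let $(x',u')\to(x,u)$ and $s\downarrow0$, and abbreviate $\Xi=\Xi(x',u')$. The bound on the Jacobian of $\zeta$ gives
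$$\|\Xi(x'+se,u')-\Xi-se\|\le s(C\|u\|+o(1)).$$
Therefore, up to an error of $s(C\|u\|+o(1))$, the difference $\mathcal F(x'+se,u')-\mathcal F(x',u')$ equals
$$f(x'+se,y^*(\Xi+se))-f(x',y^*(\Xi)).$$
Since $\nabla f$ is Lipschitz, replacing $x'$ by $\Xi$ in both terms changes this by at most $Cs\|\Xi-x'\|$. The result is $F(\Xi+se)-F(\Xi)$.

Dividing by $s$ and taking upper limits gives
$$\mathcal F^\circ((x,u);(e,0))\le F^\circ(\bar x;e)+C\|u\|$$
for the generalized directional derivatives. These are the support functions of $\mathcal T(x,u)$ and $\partial F(\bar x)$, so (11) follows. ∎

### A.4 Proof of the Lower Bound

The instance has about $1/\epsilon$ stages. Each stage hides a direction in a signal of size $O(\tau)$, and that signal is visible only after the preceding direction has been found. Symbols introduced here are local to this subsection, and all constants are absolute.

Increasing $\tau$ weakens the stationarity requirements, so we may assume $400\epsilon^2\le\tau\le\epsilon$. Set
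$$
a=1000\epsilon,\qquad r=\frac\tau{4\epsilon}\in[100\epsilon,\tfrac14],\qquad\eta=ar=250\tau,
$$
$$
K=\lfloor1/\epsilon\rfloor,\qquad m=\lfloor1/(64\eta^2)\rfloor,\qquad N=Km,\qquad k=\lceil512\log(4K(N+1))\rceil.
$$
Then $N-1=\Omega(\epsilon^{-1}\tau^{-2})$ and $k=O(\log(1/\epsilon))$.

**Construction.** Split $x$ into $K$ blocks $x_{[i]}\in\mathbb R^k$, and let $\mathcal X=\{x:\|x_{[i]}\|\le4\text{ for all }i\}$. Draw $e_1,\dots,e_K$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. Define
$$s_i(x)=2\langle e_i,x_{[i]}\rangle-\|x_{[i]}\|.$$
This function is concave and $3$-Lipschitz, and $s_i(x)\le\|x_{[i]}\|$.

We use three auxiliary functions.

- The smooth function $\psi:\mathbb R\to[0,\pi/2]$ equals $0$ on $(-\infty,\frac12]$ and $\pi/2$ on $[1,\infty)$.
- The map $\Pi:\mathbb R^k\to\mathbb B(6)$ is the identity multiplied by a fixed smooth radial cutoff. It equals the identity on $\mathbb B(5)$.
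- The function $\varphi$ vanishes on $(-\infty,r/8]$. Its derivative is continuous, equals $1$ on $[r/4,3]$, equals $0$ on $[4,\infty)$, and is linear on the two remaining intervals. Thus $0\le\varphi\le4$.

Put $\vartheta_i=\psi(s_i(x))$ and $\kappa_i=\cos\vartheta_i\prod_{j<i}\sin\vartheta_j$.

A sample is $Z=(Z_1,\dots,Z_K)$ with $Z_i\in\{\pm k^{-1/2}\}^k$. Given the $e_i$, all its coordinates are independent, and $\mathbb EZ_i=\eta e_i$. Define
$$
h(x;Z)_{[i]}=\kappa_i\,\big(a\Pi(x_{[i]})-Z_i\big),\qquad\text{with mean}\quad h(x)_{[i]}=a\kappa_i\,\big(\Pi(x_{[i]})-re_i\big).
$$
Write $y=(y',y'')\in\mathbb R^{Kk}\times\mathbb R$, and let $\mathcal Y=\{y:\|y'\|\le y''\}$. The objectives are
$$
g(x,y;Z)=\tfrac12\|y\|^2-\langle h(x;Z),y'\rangle,\qquad f(x,y)=2y''-C_2a\sum_{i=1}^K\varphi(s_i(x)).
$$
Here $C_2=16C_1+1$, with $C_1$ from the next lemma. The starting points are zero.

**Lemma 6.** The mean $h$ is $C_1a$-Lipschitz for an absolute constant $C_1$. Assumptions 1–4 hold with $\mathcal U=\mathbb R^d$ and absolute constants, and every sample satisfies Assumption 1.

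*Proof.* Append the coordinate $\prod_{j\le K}\sin\vartheta_j$ to $\kappa$. The result is the spherical-coordinate parametrization of a unit vector. Its partial derivatives in the angles are $\partial_l\kappa=\varpi_lt_l$, where $\varpi_l=\prod_{j<l}\sin\vartheta_j$. The vectors $t_l$ are orthonormal, and $t_l$ depends only on $\vartheta_l,\dots,\vartheta_K$.

For $j<l$ we therefore have $\partial_j\partial_l\kappa=(\partial_j\varpi_l)t_l$, with $|\partial_j\varpi_l|\le|\kappa_j|$. Also $\|\partial_j^2\kappa\|\le1$. By the Cauchy–Schwarz inequality, the first and second derivatives of $\kappa$ along a direction $v$ have norms at most $\|v\|$ and $3\|v\|^2$.

Each $\vartheta_i$ depends only on block $i$ and vanishes for $\|x_{[i]}\|\le\frac12$, so its first two derivatives are bounded. Hence the first two derivatives of $x\mapsto\kappa$ are bounded independently of $K$.

The blocks $a\Pi(x_{[i]})-Z_i$ have norm at most $2$, and their means have norm at most $7a$. The product rule now bounds $h(\cdot;Z)$ and its first two derivatives by an absolute constant. It bounds the Jacobian of $h$ by $C_1a$. This proves the required statements about $g$ and the noise.

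Where $\varphi'(s_i)\ne0$, we have $\|x_{[i]}\|\ge r/8$, so $\|\nabla^2s_i\|\le8/r$. Also $|\varphi''|\le8/r$ almost everywhere. Since $f$ is separable over blocks and $a/r\le10$, its gradient is $800C_2$-Lipschitz. Clearly $\|\nabla_yf\|=2$.

Finally, $F(0)\le2\eta\le1$ and $\inf F\ge-4C_2aK\ge-4000C_2$. The initial inner gap is at most $\eta^2/2$. ∎

**Lemma 7.** Let $x\in\mathcal X$ satisfy $s_K(x)\le0$. Then there is $V\ne0$ with $x+V\in\mathcal X$ such that
$$
\langle w,V\rangle\le-2\epsilon\|V\|\quad\text{whenever }w\in\mathcal T(\tilde x,u),\ \|\tilde x-x\|\le\epsilon,\ \|u\|\le\tau.
$$

*Proof.* It suffices to prove the inequality for $w=\nabla_x\mathcal F(\tilde x,u)$ at points of differentiability with $\|\tilde x-x\|<2\epsilon$ and $\|u\|<2\tau$.

Write $u=(u',u'')$. The point $y^*(\tilde x,u)$ is the projection of $(h(\tilde x)+u',u'')$ onto the cone $\mathcal Y$. The term $2y''$ in $\mathcal F$ is therefore $2C_1a$-Lipschitz in $\tilde x$. It equals $\|h(\tilde x)+u'\|+u''$ whenever $\|h(\tilde x)+u'\|>|u''|$.

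Let $i$ be the first index with $s_i(x)\le2$. We take $V$ supported on block $i$. Note that $|s_j(\tilde x)-s_j(x)|\le6\epsilon$ for every $j$.

*Case 1: $s_i(x)\ge r/2$.* Take $V_{[i]}=4e_i-x_{[i]}$, so that $0<\|V\|\le8$. We have $s_i(\tilde x)\in[r/4,5/2]$, and hence $\varphi'(s_i(\tilde x))=1$. By concavity,
$$\langle\nabla s_i(\tilde x),V\rangle\ge s_i(\tilde x+V)-s_i(\tilde x)\ge4-6\epsilon-\tfrac52\ge1.$$
Thus $\langle w,V\rangle\le16C_1a-C_2a=-a\le-2\epsilon\|V\|$.

*Case 2: $s_i(x)<r/2$.* Take $V_{[i]}=re_i-x_{[i]}$. Since $s_i(x+V)=r$, we have $\|V\|\ge r/6$.

Near $\tilde x$ we have $\vartheta_j=\pi/2$ for $j<i$, and $\vartheta_i=0$. Thus $h(\tilde x)$ is supported on block $i$, where it equals $a(\tilde x_{[i]}-re_i)$. It follows that
$$
\|h(\tilde x)+u'+aV\|\le2a\epsilon+2\tau\le0.028\,ar\le a\|V\|/5.
$$
In particular, $\|h(\tilde x)+u'\|\ge\frac45a\|V\|>2\tau$. The derivative of the term $2y''$ along $V$ is therefore
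$$
a\,\frac{\langle h(\tilde x)+u',V\rangle}{\|h(\tilde x)+u'\|}\le-\tfrac23a\|V\|\le-2\epsilon\|V\|.
$$
The remaining term of $\mathcal F$ has nonpositive derivative along $V$. Indeed, $\varphi'\ge0$, the function $s_i$ is concave, and $s_i(\tilde x+V)-s_i(\tilde x)\ge r/2-12\epsilon>0$. ∎

**Lemma 8.** For any algorithm making at most $N-1$ calls, its output satisfies $s_K\le0$ with probability at least $3/4$. The probability includes the choice of the $e_i$.

*Proof.* Pad the run so that the output is the $N$-th query. Let $T_i$ be the first time at which a query has $s_i>0$, with $T_i=\infty$ if there is none. Put $T_0=0$ and
$$\mathcal B_i=\{T_i\le\min(T_{i-1}+m,N)\}.$$
If no $\mathcal B_i$ occurs, then $T_i>im$ for every $i\ge1$ by induction, so $T_K>N$. It suffices to prove $\mathbb P(\mathcal B_i)\le(N+1)e^{-k/512}$.

Fix $i$. Condition on the algorithm's random seed, and on $e_j$ and all copies of $Z_j$ for $j\ne i$.

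A response can depend on $Z_i$ only if $i=1$ or $s_{i-1}>0$ at the query. Otherwise $\kappa_i$ vanishes in a neighborhood of the query. Assign the copies of $Z_i$ to samples in order of first such use, from a list $Z^{(1)},Z^{(2)},\dots$ that is i.i.d. given $e_i$. This does not change the law of the run.

Consider an auxiliary run in which $\vartheta_i$, $\varphi(s_i)$ and all list entries after the $m$-th are replaced by zero. Its queries are functions of $Z^{(1)},\dots,Z^{(m)}$ alone. Near any point with $s_i\le0$, both $\vartheta_i$ and $\varphi(s_i)$ do vanish. On $\mathcal B_i$, at most $m$ list entries are used before time $T_i$. The two runs therefore share their first $T_i$ queries on $\mathcal B_i$.

It follows that $\mathcal B_i$ implies $\langle e_i,v\rangle>\frac12$ for one of at most $N$ unit vectors $v$ determined by $Z^{(1)},\dots,Z^{(m)}$.

Given these $m$ vectors, the coordinates of $e_i$ are independent. Let $\bar e$ be the posterior mean of $e_i$, and let $n_l$ be the sum of the $m$ observed signs in coordinate $l$. Bayes' rule gives
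$$\sqrt k\,\bar e_l=\tanh(n_l\operatorname{artanh}\eta).$$
By subadditivity of $\tanh$ on $[0,\infty)$, the absolute value is at most $\eta|n_l|$. Hence
$$
\mathbb E[k\bar e_l^2]\le\eta^2(m+m^2\eta^2)\le1/32.
$$
The variables $k\bar e_l^2\in[0,1]$ are independent, so Hoeffding's inequality gives $\mathbb P(\|\bar e\|>\frac14)\le e^{-k/512}$.

Conditionally on the $m$ vectors, Hoeffding's inequality also gives $\mathbb P(\langle e_i-\bar e,v\rangle>\frac14)\le e^{-k/32}$ for each of the unit vectors $v$. A union bound completes the proof. ∎

**Proof of Theorem 3.** By Lemma 8 and averaging, there is a fixed choice of $e_1,\dots,e_K$ for which the output $x$ has $s_K(x)\le0$ with probability at least $3/4$. Lemma 6 shows that this instance is admissible.

Take $V$ from Lemma 7. Since $x+V\in\mathcal X$, every element of $N_{\mathcal X}(x)$ has nonpositive inner product with $V$. Thus every element of
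$$
\operatorname{conv}\bigcup_{\|\tilde x-x\|\le\epsilon}\mathcal T_\tau(\tilde x)+N_{\mathcal X}(x)\tag{12}
$$
has norm at least $2\epsilon$. This set contains both $\mathcal T_\tau(x)+N_{\mathcal X}(x)$ and $\partial^G_\epsilon F(x)+N_{\mathcal X}(x)$, which proves (a).

For (b), make the tilt an additional outer variable. Use the inner objective $g(x,y;Z)-\langle u,y\rangle$, the same $f$, and the feasible set $\mathcal X\times\{0\}$ for $(x,u)$.

The new mixed Hessian contains the block $-I_p$, so the rank condition holds with $\varsigma=1$. The assumptions hold after increasing $L$ by one, and each new oracle call can be simulated by one call to the old oracle. The new outer objective is $\mathcal F(x,u)$.

Since $\tau\le\epsilon$, the $x$-component of every element of
$$\partial^G_\tau\mathcal F(x,0)+N_{\mathcal X\times\{0\}}(x,0)$$
lies in (12). Every such element therefore has norm at least $2\epsilon$, which proves (b). ∎
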